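# Allocational Instability in Reinforcement Learning: A Size-Free Pareto Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-armed bandits, the worst-case regret $\mathcal R_T$ and the worst-case standard deviation $\mathcal S_T$ of the pull counts trade off along the curve $\mathcal R_T\cdot\mathcal S_T=\tilde\Theta(T^{3/2})$. Chen and Lu (2026), who discovered this law, asked what becomes of it in contextual bandits and reinforcement learning. We show that the same curve is the Pareto frontier, however large the state and action spaces are. Consider an episodic Markov decision process with $S$ states, $A$ actions and unknown transitions. For every regret budget $R$ between $\tilde O(\sqrt{SAT}+S^2A)$ and linear, we give a polynomial-time algorithm with regret at most $R$ under which the number of visits to any set of state–action pairs has standard deviation $\tilde O(T^{3/2}/R)$. The hidden factors are polynomial only in the episode length and in $\log(SAT)$. The theorem extends to processes in which state–action pairs share unknown parameters in an arbitrary known pattern. A matching lower bound holds even under full feedback. In particular, nearly minimax-optimal learning in large problems is compatible with a nearly deterministic allocation.

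## 1. Introduction

A learning algorithm decides where traffic goes, and two runs in the same environment may send it to very different places. Chen and Lu (2026) measure this effect in the multi-armed bandit (MAB) model by the *allocation variability*, the largest standard deviation of an arm's pull count. They prove that every algorithm that learns has $\mathcal R_T\cdot\mathcal S_T=\Omega(T^{3/2})$, and that this is tight up to logarithms for a fixed number of arms. Wang, Ye and Zhong (2026) show that the best product grows at most logarithmically with the number of arms.

The systems that motivate the question are rarely bandits. A platform serves many types of users over several steps, and each decision changes what the user does next. The natural model is a Markov decision process (MDP). There, even the amount of data collected at a state depends on everything that was learned upstream.

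**Example 1.** Take an algorithm with regret $\tilde O(\sqrt{SAT})$ and restart it from scratch in each of $m$ equal stretches of episodes. The stretches are independent, so every visit count has standard deviation at most $T/\sqrt m$, and the regret is $\tilde O(\sqrt{mSAT})$. The product of these guarantees is $\sqrt{SA}\,T^{3/2}$, far above the bandit curve. At minimax regret, where $m=1$, nothing is guaranteed at all. Nor does a large state space average the fluctuations away by itself: a single choice between two equally good sub-processes can reroute all the traffic.

This leaves the basic question open.

*What is the price of a predictable allocation in reinforcement learning, and does it grow with the size of the problem?*

We show that the price is the same as with two arms, up to factors polynomial in the episode length and in logarithms.

### 1.1 Contributions

**A size-free frontier.** We study episodic processes driven by $D$ unknown distributions with $Z$ possible outcomes in total. These include tabular MDPs, contextual bandits with finitely many contexts, and combinatorial semi-bandits. For every budget $R$ between $\tilde O(\sqrt{DT}+Z)$ and linear, our algorithm `TollVI` achieves
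$$\mathcal R_T\le R,\qquad \mathcal S_T=\tilde O\big(T^{3/2}/R\big)$$
(Theorem 2). The guarantee covers every bounded additive statistic of the episodes. One run therefore stabilizes the traffic of every agent, every group of agents and every time window.

**Information sharing does not move the curve.** The matching lower bound holds even if the learner samples every unknown distribution in every episode (Theorem 1). Chen and Lu expected information sharing to soften the trade-off. In the worst case it can lower the smallest achievable regret, but it leaves the curve in place.

**Large problems are stable almost for free.** At nearly minimax regret, the variability in a tabular MDP is $\tilde O(T/\sqrt{SA})$. For Lipschitz contextual bandits in dimension $d$ it is $\tilde\Theta(T^{1/2+1/(d+2)})$ (Corollary 3). With two arms it is $\tilde\Theta(T)$.

**A stability technique for coupled exploration.** Changing one observation changes the policy, hence the later data, hence the later policies. We break this loop by freezing the data into blocks and letting the planner choose which block to trust. Each block charges a toll that rises with use. The toll update is a gradient step on a convex function, so perturbations are never amplified. The resulting energy inequality (Lemma 1) yields both the variance bound and the statistical accuracy needed for the regret bound.

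### 1.2 Literature review

**Allocation variability.** The closest results are those of Chen and Lu (2026) and Wang, Ye and Zhong (2026), both for MAB. The latter obtain a product of order $T^{3/2}\log A$ with $A$ arms, and a finite-time lower bound. Two of our ingredients already appear in their work: an index that decreases with use, and the Efron–Stein inequality applied to pre-drawn samples. Their proof relies on sorting the arms' indices, which is not available once transitions couple the decisions.

**Sampling stability and replicability.** Lai and Wei (1982) showed that an asymptotically deterministic allocation restores classical inference. Its status for bandit algorithms is studied by Kalvit and Zeevi (2021) and Praharaj and Khamaru (2025), among others. Replicable reinforcement learning (Karbasi et al. 2023, Eaton et al. 2023) asks two runs with a shared random seed to output the same policy. Our runs share no randomness, and we control the traffic generated during learning.

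**Regret minimization in MDPs.** The minimax regret is $\tilde\Theta(\sqrt{SAT})$ (Azar et al. 2017, Domingues et al. 2021). Our lower-order term $S^2A$ also appears in the bound of Azar et al.; Zhang et al. (2023) remove it when regret is the only objective. Our model is close to those of Liu et al. (2024) and Agarwal et al. (2023).

**Borrowed tools.** We use optimistic bonuses, doubling blocks of fresh data (Zhang et al. 2023), soft value iteration (Neu et al. 2017), and leave-one-out decoupling (Agarwal, Kakade and Yang 2020). Deriving stability from non-expansive gradient steps is an idea familiar from Hardt et al. (2016).

### 1.3 Organization of the paper

Section 2 gives the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 draws consequences. Section 6 proves the main theorem, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Preliminary

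**Definition 1 (Structure and instance).** A *structure*, known to the learner, consists of:

- disjoint finite state sets $\mathcal X_1=\{s_1\},\mathcal X_2,\dots,\mathcal X_{H+1}$ and an action set $[A]$;
- $D$ *sources*, where source $j$ has $Z_j$ possible outcomes;
- maps $j(s,a)\in[D]$, $y(s,a,o)\in[0,1]$ and $\phi(s,a,o)\in\mathcal X_{h+1}$, for $s\in\mathcal X_h$ and $h\le H$.

An *instance* is a collection $\nu=(\nu_j)_{j\in[D]}$ of unknown outcome distributions. Taking action $a$ in state $s$ reveals a fresh draw $o\sim\nu_{j(s,a)}$, pays $y(s,a,o)$, and leads to state $\phi(s,a,o)$.

Put $Z=\sum_jZ_j$. We discard the states that no sequence of actions and outcomes reaches, so at most $(2AZ)^H$ remain. Random rewards in $[0,1]$ can be replaced by Bernoulli rewards with the same mean. The model covers the following cases.

- *Tabular MDPs with $S$ states per stage.* Each state–action pair has its own source, whose outcome is the reward and the next state. Then $D\le HSA$ and $Z\le2HS^2A$.
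- *Contextual bandits with $M$ contexts.* Here $H=2$. One source draws the context, and each context–arm pair has a Bernoulli source. Then $D\le Z\le3MA$.
- *Shared parameters.* Many pairs may use the same source, as in stationary MDPs or in semi-bandits that select $H$ of $D$ items.

The learner plays $T\ge2$ episodes from $s_1$. Let $\tau_t$ be the sequence of states, actions and outcomes in episode $t$, and let $V^*$ be the optimal value function. The regret $\mathcal R_T(\nu)$ is $TV^*(s_1)$ minus the expected total reward.

**Definition 2 (Allocation variability).** Let
$$\mathcal S_T(\nu)=\sup_{u_1,\dots,u_T}\ \operatorname{sd}\Big(\sum_{t=1}^Tu_t(\tau_t)\Big),$$
where the $u_t$ range over deterministic functions with values in $[0,1]$.

Taking each $u_t$ to be the indicator of visiting one fixed pair recovers the metric of Chen and Lu. Our upper bound holds for Definition 2 and our lower bound holds for single counts, so the results apply to either metric. We write $\mathcal R_T$ and $\mathcal S_T$ for the suprema over $\nu$.

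### 2.1 Additional notation

Let
$$L=\lceil c_0H\log(2AHZT)\rceil,$$
where $c_0$ is a sufficiently large absolute constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. We use two consequences of the choice of $c_0$ without comment. First, $H\log(2AHZTL)/L$ is as small as needed. Second, any fixed polynomial in $A,H,Z,T,L$ and the number of states is at most $e^{L/10}$. For a signed measure $p$ and a function $v$ we write $pv=\sum_op(o)v(o)$.

## 3. An Impossibility Theorem

The lower bound is a multi-coordinate version of the sensitivity argument of Chen and Lu. We state it in a form that does not refer to the feedback.

**Theorem 1.** *Fix an algorithm and a family of environments indexed by $\theta\in[-\bar\Delta,\bar\Delta]^d$. Let $P_\theta$ be the law of the history, and let $N_1,\dots,N_d\in[0,T]$ be functions of the history. Suppose that*

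*(a) the regret under $\theta$ is at least $\sum_l\big(\theta_l^+\,\mathbb E_\theta[T-N_l]+\theta_l^-\,\mathbb E_\theta N_l\big)$, and*

*(b) $\mathrm{KL}(P_\theta\|P_{\theta'})\le IT\|\theta-\theta'\|^2$ whenever $\theta$ and $\theta'$ differ in one coordinate.*

*If the regret is at most $R$ on the whole family, where $0<R\le\bar\Delta dT/4$, then*
$$\sup_\theta\max_l\ \operatorname{sd}_\theta(N_l)\ \ge\ \frac{d\,T^{3/2}}{32\sqrt I\,R}.$$

**Corollary 1.** *Over tabular MDPs with $A\ge2$, every algorithm with $\mathcal R_T\le R\le HT/16$ has $\mathcal S_T\ge HT^{3/2}/(80R)$. This remains true if each episode reveals one draw from every source.*

Both are proved in Appendix A. With $d=1$, the same argument gives $\mathcal S_T=\Omega(T^{3/2}/R)$ for contextual bandits and for selecting $H<D$ items.

## 4. Achievability and Pareto Frontier

The algorithm has one tuning parameter $r\in[1/T,1]$, which is roughly the loss tolerated per step. Set
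$$\lambda=\frac rL,\qquad K=\lceil2\log_2T\rceil,\qquad \epsilon_k=r+2^{-k},\qquad n_j=\big\lceil L^8(1/r+Z_j)\big\rceil .$$

**Blocks.** A *block* is a pair $g=(j,k)$ with $0\le k\le K$. Put $n_g=2^kn_j$ and $C_g=\epsilon_k/(20n_g)$. The learner gives each observed draw an independent weight, uniform on $[0,2]$.

For $k\ge1$, block $g$ consists of draws number $n_g+1,\dots,2n_g$ from source $j$. It is *complete* once all of them have been observed. Let $W_g(o)$ be the total weight of its draws with outcome $o$, and set
$$\alpha_g(o)=\Big(1-\frac{L^3}{W_g(o)}\Big)_+^2,\qquad p_g(o)=\frac{\alpha_g(o)W_g(o)}{\max\{n_g,\ \sum_{o'}\alpha_g(o')W_g(o')\}},\tag{1}$$
with $\alpha_g(o)=0$ if $W_g(o)=0$. Thus $p_g$ is a sub-probability estimate of $\nu_j$ that smoothly discards rare outcomes. Block $(j,0)$ holds no data, is always complete, and has $\alpha_g=p_g=0$.

**Plans.** A *move* $i=(s,a,k)$ takes action $a$ in state $s$ and predicts the result using block $g(i)=(j(s,a),k)$. For $s\in\mathcal X_h$, its bonus is
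$$b(i)=b_k:=5\sum_{l=k}^K\epsilon_l\quad\text{if }k\ge1,\qquad b(i)=(H-h+1)G\quad\text{if }k=0,$$
where $G=5K+11$. Given *tolls* $z=(z_g)$, put $V=0$ on $\mathcal X_{H+1}$ and compute backwards
$$\begin{aligned}v_{s,a}(o)&=y(s,a,o)+V(\phi(s,a,o)), & Q(i)&=b(i)-z_{g(i)}+p_{g(i)}v_{s,a},\\ V(s)&=\lambda\log\sum_{a,k}e^{Q(s,a,k)/\lambda}, & \pi(i)&=e^{(Q(i)-V(s))/\lambda}.\end{aligned}\tag{2}$$

A *virtual episode* starts at $s_1$, draws moves from $\pi$ and outcomes from $p_{g(i)}$, and stops with the leftover probability. Let $x(i)$ be the probability that it uses move $i$. The *flow* through block $g$ is $x_g=\sum_{i:g(i)=g}x(i)\le H$. The tolls are updated by
$$z_g^+=z_g+C_g\,x_g\,(1-z_g/L).\tag{3}$$

> **Algorithm 1 (`TollVI`).** Start from $z=0$. In each episode:
>
> 1. Compute $\pi$ and $x$ from (2), allowing only the moves whose blocks are complete.
> 2. *Execute* $(\pi,\alpha)$. Begin in active mode. While active, draw a move $i=(s,a,k)$ from $\pi$, play $a$, observe $o$, and stay active with probability $\alpha_{g(i)}(o)$. Once inactive, play action 1 until the episode ends.
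> 3. Record all draws and update $z$ by (3).

Each episode costs one backward and one forward pass over the states.

**Theorem 2.** *For every structure and every $r\in[1/T,1]$, `TollVI` satisfies*
$$\mathcal R_T\le LrT+L^{11}\Big(\frac Dr+Z\Big),\qquad \mathcal S_T\le\frac{L^{7/2}\sqrt T}{r}.$$
*In particular, if $3L^6\sqrt{DT}+4L^{11}Z\le R\le HT$, then $r=R/(2LT)$ gives*
$$\mathcal R_T\le R\qquad\text{and}\qquad\mathcal S_T\le L^5\,\frac{T^{3/2}}R .$$

**The frontier.** Let $\mathcal S_T^*(R)$ be the infimum of $\mathcal S_T$ over all algorithms with $\mathcal R_T\le R$. Theorem 2 and Corollary 1 give the following.

**Corollary 2.** *For tabular MDPs with $A\ge2$ and $3L^6\sqrt{HSAT}+8L^{11}HS^2A\le R\le HT/16$,*
$$\frac H{80}\cdot\frac{T^{3/2}}R\ \le\ \mathcal S_T^*(R)\ \le\ L^5\,\frac{T^{3/2}}R .$$

When $T\ge S^3A$, this range runs from the minimax regret to linear regret, up to powers of $L$. The lower bound also shows that some polynomial dependence on $H$ is unavoidable.

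## 5. Implications

**Implications for large platforms.** With two arms, minimax regret forces variability of order $T$. In a rich environment the unavoidable regret is larger, and Theorem 2 converts all of it into stability.

**Corollary 3.** *Fix $A\ge2$ and $d\ge1$. Suppose that contexts are i.i.d. from an unknown law on $[0,1]^d$ and that rewards are Bernoulli with 1-Lipschitz means. Some algorithm has regret $\tilde O(T^{(d+1)/(d+2)})$ while the pull count of each arm has standard deviation $\tilde O(T^{1/2+1/(d+2)})$. No algorithm with this regret improves the second exponent.*

This regret is minimax up to logarithms (Rigollet and Zeevi 2010). By Chebyshev's inequality, every arm with a non-vanishing expected share of the traffic then has an asymptotically deterministic pull count.

**Implications for information sharing.** Sharing sources reduces $D$, and so extends the guaranteed range of budgets downwards. By Corollary 1, even full feedback does not lower the curve. Sharing through a linear model does not change the exponent either.

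**Proposition 1.** *Consider linear bandits with actions $\{-1,1\}^d$, parameter $\|\theta\|_1\le1$ and standard Gaussian noise. Up to powers of $\log(dT)$, $\mathcal S_T^*(R)$ is of order $d\,T^{3/2}/R$ for all $R$ between $d\sqrt T$ and $T/4$.*

Both results are proved in Appendix A.

## 6. Proof of Theorem 2

Fix an instance. Draw in advance, for each source, an i.i.d. *tape* of outcomes and weights, which the learner reads in order. Then (1) defines $p_g$ and $\alpha_g$ for all blocks, complete or not.

The *ideal process* starts from $z_1=0$ and iterates (2)–(3) with all moves allowed. Write $z_t,\pi_t,x_t,Q_t,V_t,v_t$ for its iterates and $m_g=\sum_{t\le T}x_{t,g}$ for its total flows. These are functions of the tapes alone. We analyze this process and show that the algorithm tracks it.

Put $\bar C=\max_gC_g$, so that $\bar C\le r/L^8\le\lambda/(8H^2)$. The following facts hold for the ideal process with arbitrary sub-probabilities $p_g$, $k\ge1$.

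**(F1)** The tolls are nondecreasing, lie in $[0,L)$, and satisfy $z_{t,g}\le C_g\sum_{t'<t}x_{t',g}$. In particular, $z_{t,(j,K)}<\epsilon_K$.

**(F2)** For $c\le L/2$, the total flow through $g$ in the episodes with $z_{t,g}<c$ is at most $2c/C_g+H$. Indeed, in those episodes each unit of flow raises the toll by at least $C_g/2$.

**(F3)** For $s\in\mathcal X_h$ and $k\ge1$,
$$Q_t(s,a,K)\ge0,\qquad Q_t(s,a,k)\le(H-h+1)G-4,\qquad 0\le V_t(s)\le(H-h+1)G+1.$$
This follows by backward induction from (F1), $b_1\le5K+5$, and $\max Q\le V\le\max Q+r$. Hence $0\le v_t\le L$.

### 6.1 Perturbations are not amplified

Let the tolls $z\in[0,L)^{D(K+1)}$ and the vectors $q_g=\sqrt{p_g}$ depend differentiably on a real parameter. A dot denotes the derivative. Define
$$E=\sum_g\frac{\dot z_g^2}{C_g(1-z_g/L)},\qquad \mathcal I=\sum_ix(i)\Big(\frac{\dot\pi(i)}{\pi(i)}\Big)^2,$$
$$\zeta(i)=\dot p_{g(i)}v_{s,a},\qquad \beta^2=\sum_gx_g\|\dot q_g\|_2^2 .$$
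The *energy* $E$ measures the perturbation of the tolls, and $\|\dot z\|_2^2\le\bar CE$. The quantity $\mathcal I$ measures the perturbation of the plan, while $\zeta$ and $\beta$ measure that of the data. Let $E^+$ be the energy after the update (3).

**Lemma 1.**
$$E^++\frac\lambda2\,\mathcal I\ \le\ E+\frac H\lambda\sum_ix(i)\zeta(i)^2+5LH^2\beta^2 .$$

The coefficient of $E$ is exactly one. The inequality therefore telescopes over the $T$ episodes, and it involves no sum over states with unit weights.

*Proof.* For a function $u$ on moves, let $Q^u$ and $V^u$ be the value functions of $\pi$ in the virtual episode with rewards $u$. Put
$$\mathrm{adv}^u(i)=Q^u(i)-V^u(s),\qquad \langle u,u'\rangle=\sum_ix(i)\,\mathrm{adv}^u(i)\,\mathrm{adv}^{u'}(i),\qquad |u|^2=\sum_ix(i)u(i)^2,$$
and $\|u\|^2=\langle u,u\rangle$. A function on blocks is regarded as a function on moves.

The advantages along a virtual episode are among the increments of the Doob martingale of the total reward. By Cauchy–Schwarz, the total reward from any stage onward has second moment at most $H|u|^2$. Writing $x(s)$ for the probability of visiting $s$, we get
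$$\|u\|^2\le H|u|^2,\qquad\sum_sx(s)V^u(s)^2\le H^2|u|^2 .\tag{4}$$

Let $f=\zeta-\dot z$. Differentiating (2) gives $\dot Q=Q^f$ and $\dot V=V^f$. Hence $\dot\pi/\pi=\mathrm{adv}^f/\lambda$ and $\mathcal I=\|f\|^2/\lambda^2$.

For fixed $u$, differentiate the recursion for $V^u$ and use $V^u(s_1)=\sum_ix(i)u(i)$. This gives
$$\sum_i\dot x(i)u(i)=\frac{\langle f,u\rangle}\lambda+\sum_ix(i)\sum_o\dot p_{g(i)}(o)\,V^u(\phi(s,a,o))\ \le\ \frac{\langle f,u\rangle}\lambda+2H\beta|u|.\tag{5}$$
The inequality uses $\dot p=2q\dot q$, Cauchy–Schwarz and (4).

Now put $c_g=C_g(1-z_g/L)$ and $\kappa_g=1-C_gx_g/L\ge1/2$. By (3), $c_g^+=\kappa_gc_g$ and $\dot z_g^+=\kappa_g\dot z_g+c_g\dot x_g$. Therefore
$$E^+=\sum_g\Big(\frac{\kappa_g\dot z_g^2}{c_g}+2\dot z_g\dot x_g+\frac{c_g\dot x_g^2}{\kappa_g}\Big)\le E-\frac{|\dot z|^2}L+2\sum_g\dot z_g\dot x_g+2\bar C\sum_g\dot x_g^2 .\tag{6}$$

Taking $u=\dot z=\zeta-f$ in (5) gives
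$$2\sum_g\dot z_g\dot x_g\le\frac{\|\zeta\|^2-\|f\|^2}\lambda+\frac{|\dot z|^2}L+4LH^2\beta^2 .$$
A Euclidean unit vector $u$ on blocks has $|u|^2\le H$. So (4) and (5) give $(\sum_g\dot x_g^2)^{1/2}\le H\|f\|/\lambda+2H^{3/2}\beta$, and hence
$$2\bar C\sum_g\dot x_g^2\le\frac{\|f\|^2}{2\lambda}+2H\lambda\beta^2 .$$
Insert the last two displays in (6) and use $\|\zeta\|^2\le H|\zeta|^2$. ∎

### 6.2 The ideal process is accurate and can be tracked

Let $\rho_t(i)$ be the probability that an execution of $(\pi_t,\alpha)$ in the true environment uses move $i$ while active. Let $N_g(o)$ be the number of draws in block $g$ with outcome $o$. Call a block $g=(j,k)$ *accurate* if
$$|(p_g-\nu_j)\,v_{t,s,a}|\le\epsilon_k\qquad\text{for all }t\le T\text{ and all }(s,a)\text{ with }j(s,a)=j.$$

**Lemma 2.** *There is an event $\mathcal E$, determined by the tapes and of probability at least $1-e^{-L/2}$, on which the following hold.*

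*(i) $x_t(i)/2\le\rho_t(i)\le2x_t(i)$ for all $t$ and $i$.*

*(ii) For $k\ge1$, $L\sum_o\nu_j(o)(1-\alpha_g(o))\le\epsilon_k$. If $\alpha_g(o)>0$, then $n_g\nu_j(o)$ and $N_g(o)$ are both at most $2W_g(o)$.*

*(iii) Every block with $k\ge1$ is accurate.*

*(iv) Every block has $m_g\le Ln_g$.*

Part (iii) is the delicate one, because $v_t$ depends on the block's own data. A bound uniform over all $v$ would lose a factor $\sqrt{Z_j}$. Appendix B instead uses Lemma 1 to show that one block can move the tolls only within a small Euclidean ball, over which uniform convergence is cheap.

Let $\hat\pi_t$ be the plan that the algorithm actually uses in episode $t$. For two plans, let $\|\pi-\pi'\|_*$ be the largest $\ell_1$ distance between their move distributions at a state.

**Lemma 3.** *With probability at least $1-2e^{-L/2}$, the event $\mathcal E$ holds and $\|\hat\pi_t-\pi_t\|_*\le e^{-L/4}$ for all $t\le T$.*

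The bonuses make the ideal process ignore block $(j,k+1)$ until block $(j,k)$ has carried substantial flow. By then the real episodes have completed block $(j,k+1)$. Appendix C gives the proof.

### 6.3 Completing the proof

For a function $u$ with values in $[0,1]$, let $U(\pi,\alpha)$ be the expectation of $u(\tau)$ when $(\pi,\alpha)$ is executed in a fresh episode. Coupling two executions gives
$$|U(\pi,\alpha)-U(\pi',\alpha)|\le H\|\pi-\pi'\|_* .\tag{7}$$

**Regret.** Work on $\mathcal E$. By (F1) and accuracy, $Q_t(s,a,K)\ge\nu_{j(s,a)}v_{t,s,a}$. Backward induction then gives $V_t\ge V^*$.

In the other direction, $V_t(s)\le r+\sum_{a,k}\pi_t(i)Q_t(i)$, since the entropy of the move distribution is at most $L$. By Lemma 2(ii)–(iii),
$$Q_t(i)\le b(i)-z_{t,g}+2\epsilon_k+\sum_o\nu_j(o)\alpha_g(o)v_{t,s,a}(o),\qquad g=g(i)=(j,k).$$
For $k=0$ this is trivial. Put $\gamma_k=L2^{-k}/2$, and note that $r+b(i)+2\epsilon_k\le\gamma_k+(5K+3)r$.

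Unroll these inequalities along the active part of a real episode. Since rewards are nonnegative, executing $(\pi_t,\alpha)$ loses at most
$$\sum_i\rho_t(i)\big[\gamma_k-z_{t,g(i)}+(5K+3)r\big]\ \le\ Lr+2\sum_gx_{t,g}(\gamma_k-z_{t,g})_+$$
against $V^*(s_1)$. By (F2) and $C_g\ge4^{-k}/(20n_j)$,
$$\sum_tx_{t,g}(\gamma_k-z_{t,g})_+\le\gamma_k(2\gamma_k/C_g+H)\le11L^2n_j .$$
By Lemma 3 and (7), replacing $\pi_t$ by $\hat\pi_t$ and accounting for the exceptional event costs at most 2. Thus
$$\mathcal R_T(\nu)\le LrT+22L^2(K+1)\sum_jn_j+2\le LrT+L^{11}(D/r+Z).$$

**Allocation variability.** Fix $u_1,\dots,u_T$, with corresponding functions $U_1,\dots,U_T$. Put
$$\hat F=\sum_tU_t(\hat\pi_t,\alpha),\qquad F=\sum_tU_t(\pi_t,\alpha).$$
The difference $\sum_tu_t(\tau_t)-\hat F$ is a sum of martingale differences, with variance at most $T/4$. By Lemma 3 and (7), $\mathbb E(\hat F-F)^2\le4$. It remains to bound $\operatorname{Var}F$.

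The variable $F$ depends on the tapes only through $w=(\sqrt{W_g(o)})_{g,o}$. It is Lipschitz in the weights and almost surely differentiable. If the weight $\sigma_l$ of the $l$-th draw is set to zero, the resulting value $F^{(l)}$ does not depend on that draw or on its weight.

For absolutely continuous $\psi$ and $\sigma$ uniform on $[0,2]$, Cauchy–Schwarz gives $\mathbb E(\psi(\sigma)-\psi(0))^2\le2\,\mathbb E\psi'(\sigma)^2$. The Efron–Stein inequality therefore yields
$$\operatorname{Var}F\le\sum_l\mathbb E(F-F^{(l)})^2\le2\,\mathbb E\sum_l\Big(\frac{\partial F}{\partial\sigma_l}\Big)^2=\frac12\,\mathbb E\sum_{g,o}\frac{N_g(o)}{W_g(o)}\Big(\frac{\partial F}{\partial w_g(o)}\Big)^2 .\tag{8}$$
Only terms with $W_g(o)>L^3$ contribute. On $\mathcal E$, their ratios $N_g(o)/W_g(o)$ are at most 2.

We bound the derivative of $F$ in a unit direction $\dot w$. By (1), $q_g$ is the Euclidean projection onto the unit ball of the vector with entries $(w_g(o)-L^3/w_g(o))_+/\sqrt{n_g}$. Hence
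$$\|\dot q_g\|_2\le\frac{2\|\dot w_g\|_2}{\sqrt{n_g}},\qquad|\dot\alpha_g(o)|\le\frac{4|\dot w_g(o)|}{w_g(o)}\mathbf 1\{\alpha_g(o)>0\}.\tag{9}$$
By (F3), $|\zeta_t(i)|\le2L\|\dot q_{g(i)}\|_2$. Sum Lemma 1 over the episodes, starting from zero energy. On $\mathcal E$, Lemma 2(iv) gives
$$\sum_t\mathcal I_t\lesssim\frac{HL^2}{\lambda^2}\sum_gm_g\|\dot q_g\|_2^2\lesssim\frac{HL^3}{\lambda^2}.\tag{10}$$

Differentiating the probability of each execution by the product rule gives
$$|\dot U_t|\le\sum_i\rho_t(i)\Big(\Big|\frac{\dot\pi_t(i)}{\pi_t(i)}\Big|+\sum_o\nu_{j(s,a)}(o)\,|\dot\alpha_{g(i)}(o)|\Big).\tag{11}$$
On $\mathcal E$, the inner sum is $O(\|\dot w_g\|_2/\sqrt{n_g})$, by (9), Lemma 2(ii) and Cauchy–Schwarz. The total flow is at most $HT$. So Lemma 2(i) and (iv), (10) and Cauchy–Schwarz give
$$|\dot F|\lesssim\sqrt{HT\sum_t\mathcal I_t}+\sum_g\frac{m_g\|\dot w_g\|_2}{\sqrt{n_g}}\lesssim\frac{HL^{3/2}\sqrt T}\lambda+\sqrt{HLT}\lesssim\frac{HL^{5/2}\sqrt T}r .$$

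Outside $\mathcal E$, Lemma 1 and (9) still bound $\|\dot z_t\|_2$ by a polynomial in $L$ and $T$. The same is then true of $|\dot\pi_t/\pi_t|\le2H\|\zeta_t-\dot z_t\|_\infty/\lambda$, and of $|\dot F|$ by (11). Also $N_g(o)/W_g(o)\le n_g$ in every contributing term. Since $\mathbb P(\mathcal E^c)\le e^{-L/2}$, this event adds at most 1 to (8).

Altogether,
$$\mathcal S_T(\nu)\le\sqrt T/2+2+O\big(HL^{5/2}\sqrt T/r\big)\le L^{7/2}\sqrt T/r .$$
The last assertion of Theorem 2 follows by substitution. ∎

## 7. Concluding Remarks

The law $\mathcal R_T\cdot\mathcal S_T=\tilde\Theta(T^{3/2})$ survives contexts, unknown dynamics and shared parameters, with no polynomial dependence on the number of states or actions. Several questions remain.

- Our powers of $L$ are large, and the sharp dependence on $H$ is open.
- The additive term $Z$ in the smallest admissible budget matters when $T<Z^2/D$. We do not know whether it can be removed for tabular MDPs.
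- `TollVI` needs to know $T$.
- Theorem 2 does not cover linear or general function approximation. Proposition 1 shows that a factor logarithmic in the number of actions would be unavoidable there.

## Appendix A. Proofs for Sections 3 and 5

**Proof of Theorem 1.** Let $\sigma=\sup_\theta\max_l\operatorname{sd}_\theta(N_l)$. Take $\theta,\theta'$ that differ only in coordinate $l$, and let $p,p'$ be densities of the two laws. Then
$$\mathfrak h:=\|\sqrt p-\sqrt{p'}\|_2\le\sqrt{\mathrm{KL}(P_\theta\|P_{\theta'})}\le\sqrt{IT}\,|\theta_l-\theta_l'|.$$
Let $\delta=|\mathbb E_\theta N_l-\mathbb E_{\theta'}N_l|$. By Cauchy–Schwarz,
$$\delta=\Big|\int(N_l-\mathbb E_\theta N_l)(\sqrt{p'}-\sqrt p)(\sqrt{p'}+\sqrt p)\Big|\le\mathfrak h\,(2\sigma+\delta).$$
Subdividing the segment shows that $\mathbb E_\theta N_l$ is $2\sigma\sqrt{IT}$-Lipschitz in $\theta_l$.

Let $\Delta=4R/(dT)\le\bar\Delta$. Average (a) over $\theta\in\{\pm\Delta\}^d$, pairing the vertices that differ in coordinate $l$, as in Assouad's method. This gives
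$$R\ge\frac{d\Delta}2\big(T-4\Delta\sigma\sqrt{IT}\big)=2R\big(1-4\Delta\sigma\sqrt{I/T}\big).$$
Hence $\sigma\ge\sqrt{T/I}/(8\Delta)$, as claimed. ∎

**Proof of Corollary 1.** Let all transitions lead to one designated state per stage. At the designated state of stage $l$, action 1 pays Bernoulli$(1/2+\theta_l)$, where $|\theta_l|\le1/4$. All other rewards are Bernoulli$(1/2)$. Let $N_l$ count the uses of that action at stage $l$. Then (a) holds with equality. Only one source depends on $\theta_l$, and it is sampled at most once per episode, so (b) holds with $I=6$. Apply Theorem 1 with $d=H$. ∎

**Proof of Corollary 3.** Partition $[0,1]^d$ into $M=\lceil T^{1/(d+2)}\rceil^d$ equal cubes, and treat the cube as the context. For fixed $d$, this loses $O(T^{(d+1)/(d+2)})$ against the optimal policy. We have $D\le Z\le3MA$, so for large $T$ Theorem 2 applies with $R=\tilde\Theta(T^{(d+1)/(d+2)})$. For the lower bound, apply the one-coordinate case of Theorem 1 to constant mean functions, equal to $1/2+\theta$ for arm 1 and $1/2$ for the other arms. ∎

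**Proof of Proposition 1.** For the lower bound, let $N_l$ count the rounds in which coordinate $l$ of the action is $+1$. Apply Theorem 1 with $\bar\Delta=1/d$ and $I=1/2$.

For the upper bound, LinUCB has expected regret $O(d\sqrt n\log(2dn))$ over $n$ rounds on this class (Lattimore and Szepesvári 2020, Corollary 19.3). Restart it in each of $m\le T$ nearly equal stretches. The regret is $O(d\sqrt{mT}\log(2dT))$, and independence gives $\mathcal S_T\le T/\sqrt m$. Choose the largest $m$ that the budget allows. ∎

## Appendix B. Proof of Lemma 2

### B.1 Parts (i) and (ii)

Let $\mathcal E_0$ be the event that every block $g=(j,k)$ with $k\ge1$ satisfies the following:

- for each outcome $o$, both $\sqrt{W_g(o)}$ and $\sqrt{N_g(o)}$ are within $O(\sqrt L)$ of $\sqrt{n_g\nu_j(o)}$;
- $\sum_oW_g(o)\le(1+1/L)n_g$.

By Bernstein's inequality and a union bound, $\mathbb P(\mathcal E_0^c)\le e^{-L/2}/2$.

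Work on $\mathcal E_0$. If $\alpha_g(o)>0$, then $W_g(o)>L^3$, so both $n_g\nu_j(o)$ and $N_g(o)$ equal $(1+O(1/L))W_g(o)$. Hence $p_g(o)=(1+O(1/L))\,\alpha_g(o)\nu_j(o)$ for all $o$. Multiplying over at most $H$ steps proves (i).

We also have $\nu_j(o)(1-\alpha_g(o))\lesssim L^3/n_g$. If $W_g(o)\le L^3$, this holds because $n_g\nu_j(o)\lesssim L^3$. Otherwise it holds because $1-\alpha_g(o)\le2L^3/W_g(o)$. Since $n_g\ge2^kL^8Z_j$, part (ii) follows.

### B.2 Estimates for a single block

Let $\bar p_g=\mathbb Ep_g$. On $\mathcal E_0$,
$$\|\sqrt{p_g}-\sqrt{\nu_j}\|_2^2+\|\sqrt{\bar p_g}-\sqrt{\nu_j}\|_2^2\lesssim\frac{L^3Z_j}{n_g}.\tag{12}$$
For the first term, use the projection formula preceding (9) and the bound $|(w-L^3/w)_+-w|\le L^{3/2}$. By convexity, the second term is at most the expectation of the first. That expectation is bounded in the same way, because $\mathbb E(\sqrt{W_g(o)}-\sqrt{n_g\nu_j(o)})^2\le2$.

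The map $W\mapsto(W-L^3)_+^2/W$ is 1-Lipschitz and moves $W$ by at most $2L^3$. Since $\mathbb EW_g=n_g\nu_j$,
$$\|\bar p_g-\nu_j\|_1\le\mathbb E\|p_g-W_g/n_g\|_1\le\frac{2L^3Z_j}{n_g}+\frac1{\sqrt{n_g}}\le\frac{\epsilon_k}{2L}.\tag{13}$$
Replacing one draw and its weight changes $p_g$ by at most $8/n_g$ in $\ell_1$. So for a fixed function $v$ and any $a>0$, McDiarmid's inequality gives
$$|(p_g-\bar p_g)v|\lesssim\|v\|_\infty\sqrt{a/n_g}\qquad\text{with probability at least }1-2e^{-a}.\tag{14}$$

Finally, $2^K\ge T^2$ and (12) show that on $\mathcal E_0$,
$$|(p_{(j,K)}-\nu_j)v|\le r\qquad\text{for every }v\text{ with values in }[0,L].\tag{15}$$
In particular, the blocks $(j,K)$ are accurate.

### B.3 Accurate blocks are not overused

**Lemma 4.** *Consider the ideal process with any sub-probabilities that satisfy (15). If $g=(j,k)$ is accurate, or if $k=0$, then $m_g\le Ln_g$.*

*Proof.* For $k=K$ we have $m_g\le HT\le n_g$. Let $k<K$, and put $c=L\epsilon_k/50$. Then $c\le L/2$, and $c\ge b(i)+3\epsilon_k$ for every move $i$ that uses $g$. By (F2), the flow through $g$ while $z_{t,g}<c$ is at most $0.8Ln_g+H$.

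Once $z_{t,g}\ge c$, we have $Q_t(s,a,k)\le Q_t(s,a,K)-r$ for every pair with source $j$. For $k\ge1$, this follows from the accuracy of both blocks and $z_{t,(j,K)}\le b_K$. For $k=0$, it follows from (F3). Thus $\pi_t(s,a,k)\le e^{-L}\pi_t(s,a,K)$, and the remaining flow is at most $HTe^{-L}\le1$. ∎

Part (iv) therefore follows from part (iii).

### B.4 Part (iii)

Fix $g=(j,k)$ with $1\le k<K$. For $\theta\in[0,1]$, replace $p_g$ by
$$p^\theta=(1-\theta)\bar p_g+\theta p_g,$$
keeping all other blocks unchanged. Let $V^\theta(z)$ and $v^\theta_{s,a}(z)$ be the quantities in (2) at an arbitrary real toll vector $z$. They are $H$-Lipschitz in $z$ for the supremum norm. Let $z_t^\theta$ be the resulting ideal process. At $\theta=0$, all these objects are independent of the data in block $g$.

Put
$$\eta^2=1+rZ_j,\qquad\mathcal B_t=\{z:\|z-z_t^0\|_2\le\eta\},\qquad\delta=\frac{L^{5/2}\eta}{\sqrt{n_g}} .$$
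Since $\eta^2\le rn_j/L^8$, we have $\delta^2\le r2^{-k}/L^3$, and so $\delta\le\epsilon_k/2$.

*Step 1: uniform convergence over the balls.* We claim that for fixed $t$ and $(s,a)$ with source $j$, with probability $1-O(e^{-L})$,
$$\sup_{z\in\mathcal B_t}|(p_g-\bar p_g)\,v^0_{s,a}(z)|\le\frac\delta{3H}.\tag{16}$$
Condition on the other blocks. For $z\in\mathcal B_t$ and $l\ge-1$, define $z^{[l]}$ by rounding each coordinate of $z-z_t^0$ towards zero to a multiple of $2^{-l}\eta$. Then $z^{[-1]}=z_t^0$, and $z^{[l]}$ determines $z^{[l-1]}$.

The integer vector $2^l(z^{[l]}-z_t^0)/\eta$ has squared $\ell_2$ norm at most $4^l$, hence $\ell_1$ norm at most $4^l$. So for $l\ge0$, the point $z^{[l]}$ takes at most $(2D(K+1)+1)^{4^l}\le e^{4^lL}$ values.

Apply (14) with exponent $2\cdot4^lL$ to each increment $v^0_{s,a}(z^{[l]})-v^0_{s,a}(z^{[l-1]})$, whose supremum norm is at most $2^{1-l}H\eta$. Outside an event of probability $2e^{-4^lL}$, level $l$ contributes $O(H\eta\sqrt{L/n_g})$. Stop when $2^{-l}\eta\le n_g^{-1/2}$. This takes $O(L/H)$ levels and leaves a remainder of at most $2H/\sqrt{n_g}$.

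By (F3) and (14), the centre $z_t^0$ contributes $O(L^{3/2}/\sqrt{n_g})$, outside an event of probability $2e^{-L}$. The total is $O(L^{3/2}\eta/\sqrt{n_g})\le\delta/(3H)$, which proves (16).

Let $\mathcal E$ be the intersection of $\mathcal E_0$ with the events (16) over all $g,t,s,a$. By a union bound, $\mathbb P(\mathcal E^c)\le e^{-L/2}$. We work on $\mathcal E$ from now on.

*Step 2: accuracy inside the balls.* For $z\in\mathcal B_t$, write
$$p^\theta v^\theta-\bar p_gv^0=\theta(p_g-\bar p_g)v^0+p^\theta(v^\theta-v^0).$$
Backward induction and (16) give $\|V^\theta(z)-V^0(z)\|_\infty\le\delta/3$. Since $\|p_g-\bar p_g\|_1\le2$, it follows that
$$|(p_g-\bar p_g)\,v^\theta_{s,a}(z)|\le\delta .\tag{17}$$

Call $\theta$ *good* if $z_t^\theta\in\mathcal B_t$ for all $t\le T$. If $\theta$ is good, then (13), (17) and (F3) show that block $g$, with estimate $p^\theta$, is accurate for the process $z^\theta$. By Lemma 4, its total flow in that process is at most $Ln_g$.

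*Step 3: the tolls never leave the balls.* Let $\theta\in(0,1)$ be good, and differentiate in $\theta$. By (17), $|\zeta_t(i)|\le\delta$ for the moves that use $g$, and $\zeta_t(i)=0$ for the others. Since $p^\theta\ge\theta(1-\theta)(p_g+\bar p_g)$, (12) gives
$$\|\dot q_g\|_2^2=\frac14\sum_{o:\,p^\theta(o)>0}\frac{(p_g(o)-\bar p_g(o))^2}{p^\theta(o)}\lesssim\frac{L^3Z_j}{n_g\,\theta(1-\theta)} .$$
Sum Lemma 1 over the episodes before $t$ and use $\bar C\le r/L^8$. This yields
$$\|\dot z_t^\theta\|_2^2\le\bar C\,Ln_g\Big(\frac{H\delta^2}\lambda+5LH^2\|\dot q_g\|_2^2\Big)\lesssim\frac HL\cdot\frac{\eta^2}{\theta(1-\theta)} .$$

The function $(\theta(1-\theta))^{-1/2}$ is integrable on $(0,1)$, and $H/L$ is small. So if every point of $[0,\theta]$ is good, then $\max_t\|z_t^\theta-z_t^0\|_2\le\eta/2$. Since $z_t^\theta$ is continuous in $\theta$, every $\theta\in[0,1]$ is good. Step 2 at $\theta=1$ now shows that $g$ is accurate. ∎

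## Appendix C. Proof of Lemma 3

**A non-expansive map.** Define
$$\xi_g(z)=2L\sqrt{(1-z_g/L)/C_g},\qquad\operatorname{dist}(z,z')=\|\xi(z)-\xi(z')\|_2 .$$
Then $\|z-z'\|_\infty\le\operatorname{dist}(z,z')$ and $E=\|\dot\xi\|_2^2$. The vector $\xi$ ranges over a box. Hence Lemma 1 with $\dot q=0$ shows that the ideal update is non-expansive for $\operatorname{dist}$.

The update multiplies $\xi_g$ by $\sqrt{1-C_gx_g/L}$. So replacing the flow $x$ in (3) by another flow $x'$ moves the result by at most $\|x-x'\|_1$ in this metric.

**Real counts follow expected counts.** Let $M_{t,j}\in[0,H]$ be the number of draws from source $j$ in episode $t$, and let $\bar M_{t,j}$ be its conditional expectation given the past. The process $\exp\big(\sum_{t'<t}(\bar M_{t',j}/2-M_{t',j})/H\big)$ is a supermartingale. By Ville's inequality, with probability at least $1-De^{-L}$,
$$\sum_{t'<t}M_{t',j}\ge\frac12\sum_{t'<t}\bar M_{t',j}-HL\qquad\text{for all }j\text{ and }t.\tag{18}$$

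**The induction.** Assume $\mathcal E$ and (18), and let $\hat z_t$ be the algorithm's tolls. We show that
$$\operatorname{dist}(\hat z_t,z_t)\le(t-1)e^{-L/2}\qquad\text{and}\qquad\|\hat\pi_t-\pi_t\|_*\le e^{-L/4}.$$
Suppose the first bound holds at $t$ and the second holds at all earlier episodes. This is true for $t=1$. For each source $j$, let $k_j$ be the smallest $k$ with $z_{t,(j,k)}<\epsilon_k$. It exists by (F1).

*Blocks up to $k_j$ are complete.* Let $k<k_j$ and $g=(j,k)$. By (F1), the ideal flow through $g$ before episode $t$ is at least $\epsilon_k/C_g=20n_g$. By Lemma 2(i), (7) and the induction hypothesis, $\sum_{t'<t}\bar M_{t',j}\ge10n_g-1$. By (18), at least $4n_g=2n_{(j,k+1)}$ draws from source $j$ have been observed. So block $(j,k+1)$ is complete.

*Blocks beyond $k_j$ are negligible.* Let $k>k_j$ and $j(s,a)=j$. If $k_j\ge1$, accuracy gives
$$Q_t(s,a,k_j)-Q_t(s,a,k)\ge5\epsilon_{k_j}-\epsilon_{k_j}-2\epsilon_{k_j}\ge2r .$$
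If $k_j=0$, the same lower bound of $2r$ follows from (F3) and $\epsilon_0\le2$. In either case, $\pi_t(s,a,k)\le e^{-2L}$.

*The plans are close.* Let $\tilde\pi$ be the plan at tolls $\hat z_t$ with all moves allowed. Its values $Q$ and $V$ differ from the ideal ones by at most $HTe^{-L/2}$. Since $\lambda\ge1/(LT)$, we get $|\log(\tilde\pi/\pi_t)|\le e^{-L/3}$. By the two preceding paragraphs, at each state the moves with incomplete blocks have total $\tilde\pi$-mass at most $e^{-L}/2$.

Deleting these moves lowers each soft maximum by at most $\lambda e^{-L}$. By backward induction, it changes $Q$ and $V$ by at most $H\lambda e^{-L}$. Thus $\|\hat\pi_t-\tilde\pi\|_*\lesssim He^{-L}$, which proves the second bound at $t$.

The flows of $\hat\pi_t$ and $\tilde\pi$ differ by $O(H^3e^{-L})\le e^{-L/2}$ in $\ell_1$. Together with non-expansiveness, this proves the first bound at $t+1$. ∎
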